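# On the Mangasarian–Solodov Function under Gaussian Perturbations: A Sharp Threshold for Complementarity Problems over Arbitrary Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity problem over a closed convex cone $K\subset R^n$ for $F(x)=F_0(x)-Wx$. Here $F_0$ is a fixed Lipschitz mapping, strongly monotone with modulus one, $W$ has independent $N(0,\sigma^2/n)$ entries, $\sigma$ is fixed, and $0$ is not a solution. Let $\delta(K)$ be the statistical dimension of $K$. If $\sigma^2\delta(K)/n$ is at most a constant smaller than one, then with high probability a solution exists, although $F$ need not be monotone. A derivative-free method then reduces the implicit Lagrangian by the factor $\varepsilon^2$ using $O(\log^2(1/\varepsilon))$ products with $W$, for $\varepsilon\ge\exp(-cn^{1/3})$. On an exponentially large ball, the implicit Lagrangian gives a dimension-free error bound, up to a difference of norms. This extra term disappears, and the solution is unique in the ball, if $\sigma<1$ or if an order condition holds, as it does for $F_0(x)=x+q$ on every cone. Above the threshold, every cone admits an affine $F_0$ for which solutions of bounded norm disappear and derivative-free methods need $\Omega(n)$ products.

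**Key Words.** Nonlinear complementarity problem, implicit Lagrangian, statistical dimension, error bound, derivative-free method.

## 1 Introduction

Let $K\subset R^n$ be a closed convex cone with dual cone $K^*$, and let $F:R^n\to R^n$. We consider the problem

$$[\text{NCP}]\qquad x\in K,\quad F(x)\in K^*,\quad \langle x,F(x)\rangle=0 .$$

With $P_K$ denoting projection onto $K$ and $\alpha>1$, its implicit Lagrangian is

$$M_\alpha(x)=\langle x,F(x)\rangle+\frac1{2\alpha}\Big(\|P_K(x-\alpha F(x))\|^2-\|x\|^2+\|P_{K^*}(F(x)-\alpha x)\|^2-\|F(x)\|^2\Big).\tag{1}$$

Mangasarian and Solodov [1] introduced this function for $K=R^n_+$; see [3] for general cones. It is nonnegative and vanishes exactly at the solutions.

Yamashita and Fukushima [2] proved that a positive definite Jacobian rules out stationary points that are not solutions. Under strong monotonicity, they also studied the growth of $M_\alpha$ and its minimization without Jacobians. The growth result was later made quantitative.

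**Theorem 1.1** [4, 5] *If $F$ is strongly monotone and Lipschitz continuous, then NCP has a unique solution $x^*$, and $c\|x-x^*\|^2\le M_\alpha(x)\le C\|x-x^*\|^2$ for all $x$. The positive constants depend only on $\alpha$ and the two moduli of $F$.*

It is remarked in [2] that positive definiteness may be restrictive. On the orthant, error bounds extend to uniform P-functions [6] and, with matrix-dependent constants, to $R_0$-matrices [7]. We ask how large an unstructured, nonmonotone term can be added to a strongly monotone mapping before the quadratic growth of $M_\alpha$ and its fast derivative-free minimization are lost. Thus let

$$F(x)=F_0(x)-Wx,\tag{2}$$

where $F_0$ is deterministic, $L$-Lipschitz and strongly monotone with modulus one, and $W$ has independent $N(0,\sigma^2/n)$ entries. Other moduli are covered by scaling. We assume $F_0(0)\notin K^*$, since otherwise $0$ solves NCP.

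The answer depends on the cone only through its statistical dimension [8],
$$\delta(K)=E\|P_Kg\|^2,\qquad g\sim N(0,I).$$
The threshold is $\sigma^2\delta(K)=n$. Below it, Theorem 2.1 gives existence and an error bound, with uniqueness under an additional condition, and Theorem 3.1 gives a derivative-free method. Above it, Theorems 2.2 and 3.2 show that these results fail for an explicit affine $F_0$.

For $F_0(x)=x+q$ and large $n$, the Jacobian $I-W$ ceases to be positive definite at $\sigma=1/\sqrt2$, and has eigenvalues in the left half-plane once $\sigma>1$. Self-dual cones, including the semidefinite and second-order cones, have $\delta(K)=n/2$ and hence threshold $\sqrt2$. Narrow cones have arbitrarily large thresholds.

The closest earlier work concerns Lotka–Volterra equilibria, where $K=R^n_+$ and $F_0(x)=x+q$. There the value $\sqrt2$ was predicted by methods of statistical physics [9, 10], while the rigorous results [11, 12] assume positive definiteness. Those analyses rely on the coordinate structure of the orthant. The phase transitions of [8] hold for all cones but concern convex problems. Here the cone is arbitrary, the problem is nonmonotone, and $F_0$ need not be linear, separable or a gradient.

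We use Gordon's comparison theorem [13, 14], the Kac–Rice formula, and Gaussian conditioning as in [15]. The idea of applying a comparison theorem after Kac–Rice conditioning appears in [16]. Our main observation is that a standard estimate for cocoercive mappings, inequality (5) below, controls Gordon's auxiliary problem all the way to the threshold. A maximal inequality then extends this control to arbitrarily small distances, with no smoothness assumption on $K$ or $F_0$.

## 2 Main Results

Unless stated otherwise, we fix $\sigma>0$ and assume

$$\sigma^2\delta(K)\le\kappa^2n\quad\text{for a fixed }\kappa\in(0,1).\tag{3}$$

Put
$$\theta=\frac{1+\kappa}2,\qquad r_0=\frac1{1+3\sigma},\qquad R_1=\frac8{1-\kappa},$$
and note that $\kappa<\sqrt\kappa<\theta<1$.

Positive constants $c,C$ depend only on $\sigma,\kappa,\alpha,L$ and may change from line to line. We also use a small parameter $\gamma>0$, which is eventually fixed in terms of these four numbers. The constant in an error term $C\gamma$ never depends on $\gamma$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $C_\gamma e^{-c_\gamma n}$. We may assume that $n$ is large.

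Let $S(w)$ be the unique solution of the complementarity problem for $F_0(\cdot)-w$. Then $x$ solves NCP if and only if $x=S(Wx)$. Put $\varrho=\|S(0)\|>0$. Replacing $F_0(x)$ by $F_0(\varrho x)/\varrho$, we assume $\varrho=1$ in all lemmas and proofs.

Strong monotonicity gives

$$\|S(w)-S(w')\|^2\le\langle S(w)-S(w'),w-w'\rangle .\tag{4}$$

In particular, $S$ is nonexpansive. Its Jacobian $J$ exists almost everywhere and satisfies $J^TJ\preceq(J+J^T)/2$. Moreover, for any vectors $w,u,\zeta$,

$$\langle\zeta,S(w)\rangle\le\langle\zeta,S(u+t\zeta)\rangle+t,\qquad t=\tfrac12\|w-u\|.\tag{5}$$

Indeed, for $D=S(w)-S(u+t\zeta)$, (4) yields $t\langle D,\zeta\rangle\le\langle D,w-u\rangle-\|D\|^2\le t^2$.

**Lemma 2.1** *For all $x$, we have $c\|x-S(Wx)\|\le\sqrt{M_\alpha(x)}\le C\|x-S(Wx)\|$.*

**Proof.** As in [4, 5], $M_\alpha=f_{1/\alpha}-f_\alpha$, where
$$f_s(x)=\max_{y\in K}\{\langle F(x),x-y\rangle-\tfrac s2\|x-y\|^2\}.$$
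The maximizer is $y_s=P_K(x-F(x)/s)$. Inserting each maximizer into the other problem gives
$$\|x-y_\alpha\|^2\le\frac{2M_\alpha(x)}{\alpha-1/\alpha}\le\|x-y_{1/\alpha}\|^2 .$$
We have $y_\alpha=S\big(Wx+F_0(y_\alpha)-F_0(x)+\alpha(x-y_\alpha)\big)$, so $\|x-S(Wx)\|\le(1+L+\alpha)\|x-y_\alpha\|$. Also, $y=S(Wx)$ satisfies $y=P_K(y-\alpha(F_0(y)-Wx))$, so $\|x-y_{1/\alpha}\|\le(2+\alpha L)\|x-y\|$. □

We use Gaussian concentration, net arguments and the Hanson–Wright inequality in their standard forms [17]. In particular, $\|W\|\le3\sigma$ w.h.p. Let $\Xi$ be an $n\times k$ matrix with independent $N(0,\sigma^2/n)$ entries, where $k\le c_\gamma n$. By (3), w.h.p. all $a\in R^k$ satisfy

$$\|\Xi a\|\le(\sigma+\gamma)\|a\|,\qquad\|P_K\Xi a\|\le(\kappa+\gamma)\|a\|,\qquad|\langle S(0),\Xi a\rangle|\le\gamma\|a\|.\tag{6}$$

In this section $k=3$, and the columns of $\Xi$ are called $\xi,\eta,\zeta$.

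Since $S(u)\in K$, we have $\langle S(u),u\rangle\le\|S(u)\|\|P_Ku\|$. Hence (4) with $w'=0$ gives $\|S(u)\|\le2+\|P_Ku\|+|\langle S(0),u\rangle|$. Under (6), it follows that

$$\|S(\Xi a)\|\le\theta r\quad\text{whenever }\|a\|\le r\text{ and }r\ge R_1.\tag{7}$$

Uniqueness will be proved under the following condition.

**Condition A.** *Either $\sigma<1$, or $\|S(w)\|\le\|S(w+y)\|$ for all $w\in R^n$ and $y\in K^*$.*

In the first case we take $\kappa=\sigma$. In the second case, the decomposition $u=P_Ku-P_{K^*}(-u)$ gives $\|S(w+u)\|\le\|S(w)\|+\|P_Ku\|$. In both cases, (6) implies

$$\big|\,\|S(\Xi a)\|-\|S(\Xi a')\|\,\big|\le(\kappa+\gamma)\|a-a'\|.\tag{8}$$

**Lemma 2.2** [13, 14] *For any deterministic family $(x_i,u_i,d_i)$ in $R^n\times R^n\times R$,*
$$P\{\exists i:\ \|u_i-Wx_i\|<d_i\}\le2P\{\exists i:\ \big\|u_i-\|x_i\|\eta\big\|-\langle\zeta,x_i\rangle<d_i\}.$$

This is Gordon's min–max comparison between $\langle y,Wx_i\rangle+g_0\|x_i\|$ and $\|x_i\|\langle y,\eta\rangle-\langle\zeta,x_i\rangle$, where $\|y\|=1$ and $g_0\sim N(0,\sigma^2/n)$. The factor 2 comes from conditioning on $g_0\le0$. Arbitrary families reduce to finite ones by separability.

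**Lemma 2.3** *Fix $R>0$. W.h.p., with constants independent of $R$, the following holds. If $r=\|S(w)\|\in[R,2R]$, $a=(a_1,a_2,0)$ and $\|a\|\le r$, then*
$$\frac{\|a\|}r\langle\zeta,S(w)\rangle\le\theta\|w-\Xi a\|+C\gamma r .$$

**Proof.** Choose $R'\in[r,(1+\gamma)r]$ from a fixed grid of $O(1/\gamma)$ values. Let $S'(u)$ solve the variational inequality for $F_0(\cdot)-u$ on $\{x\in K:\|x\|\le R'\}$. Then $S'$ satisfies (4) and (5), and $S'(w)=S(w)$.

If $v\perp a'$, then $\Xi v$ is independent of $\Xi a'$. By a net argument, w.h.p.
$$|\langle\Xi v,S'(\Xi a')\rangle|\le\gamma R'$$
for all grid values, all $\|a'\|\le CR$, and all $v\perp a'$ with $\|v\|\le1$.

Put $t=\|w-\Xi a\|/2$. If $a=0$ or $t\ge2\sigma r$, the assertion is immediate from (6). Otherwise let $a'=a+te_3$, and write $e_3=ta'/\|a'\|^2+v$ with $v\perp a'$. Since $S'$ has values in $K$ of norm at most $R'$, (5) and (6) give
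$$\langle\zeta,S(w)\rangle\le t+\frac t{\|a'\|}(\kappa+\gamma)R'+\gamma R'\le t+\frac{\kappa tr}{\|a'\|}+C\gamma r .$$
Multiply by $\|a\|/r$ and use $\|a\|\le\min\{r,\|a'\|\}$. □

**Lemma 2.4** *Fix $R\ge R_1$. With probability at least $1-Ce^{-cn}$,*
$$\|w-\tau WS(w)\|\ge c\|S(w)\|$$
*for all $\tau\in[0,1]$ and all $w$ with $\|S(w)\|\in[R,2R]$.*

**Proof.** Fix $\tau$ and put $r=\|S(w)\|$. By (7),
$$\|w-\tau r\eta\|\ge r-\|S(\tau r\eta)\|\ge(1-\theta)r.$$
Lemma 2.3 with $a=\tau re_2$ therefore gives
$$\|w-\tau r\eta\|-\langle\zeta,\tau S(w)\rangle\ge\big((1-\theta)^2-C\gamma\big)r .$$
For small $\gamma$, Lemma 2.2 proves the assertion for this $\tau$. A finite grid of values of $\tau$ and the bound $\|W\|\le3\sigma$ complete the proof. □

The next lemma concerns arbitrarily small distances, where a net argument is not available.

**Lemma 2.5** *For $r>0$, put $a_0=re_1$, $x_0=S(\Xi a_0)$ and $\kappa_0=\kappa\|x_0\|/r$. Let $\mathcal E_r$ be the event that*

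$$\|S(\Xi a)-x_0\|^2\le(\kappa_0+C\gamma)\|a-a_0\|^2,\tag{9}$$

$$\big|\,\|S(\Xi a)\|-\|x_0\|\,\big|\le C\gamma\|a-a_0\|\tag{10}$$

*for all $a$ with $\|a\|=r$, and that*

$$\langle\Xi v,S(\Xi a)-x_0\rangle\le\kappa_0\langle v,a\rangle_++C\gamma\|a-a_0\|\tag{11}$$

*for all $a$ with $\|a-a_0\|\le\gamma$ and all unit vectors $v\perp a_0$. Then*
$$\int_{r_0}^{2R_1}P(\mathcal E_r\text{ fails})\,dr\le C_\gamma e^{-c_\gamma n}.$$

**Proof.** Put $f(a)=\Xi^TS(\Xi a)$ and $N(a)=\|S(\Xi a)\|$. Under (6), both are $C$-Lipschitz on $R^3$.

*Step 1: derivatives at a fixed point.* Fix $a$ with $\ell=\|a\|\in[r_0/2,3R_1]$. Almost surely, $S$ and $\|S\|$ are differentiable at $w=\Xi a$. Put $\beta=(\sigma^2/n)\operatorname{tr}J(w)\ge0$. The mapping $w\mapsto w+\gamma S(w)$ is Lipschitz and injective, so a change of variables in the Gaussian integral gives
$$E\Big[\det(I+\gamma J)\exp\Big(-\frac n{\sigma^2\ell^2}\big(\gamma\langle w,S(w)\rangle+\tfrac12\gamma^2\|S(w)\|^2\big)\Big)\Big]\le1 .$$
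By Markov's inequality, the integrand is at most $e^{\gamma^2n}$ w.h.p. Since $\|J\|\le1$, we have $\log\det(I+\gamma J)\ge\gamma\operatorname{tr}J-\gamma^2n$. Together with (6), this shows that w.h.p.

$$\beta\le\langle w,S(w)\rangle/\ell^2+C\gamma\le\kappa N(a)/\ell+C\gamma.\tag{12}$$

The restriction of $\Xi$ to $a^\perp$ is independent of $w$, and $Df(a)=\Xi^TJ\Xi$. Gaussian tail bounds and the Hanson–Wright inequality therefore give, w.h.p.,

$$|\langle v,Df(a)d\rangle-\beta\langle v,d\rangle|\le\gamma,\qquad|\langle\nabla N(a),v\rangle|\le\gamma\tag{13}$$

for all unit vectors $v\perp a$ and $d\in R^3$. Call $a$ *exceptional* if differentiability, (12) or (13) fails. By Fubini's theorem, the exceptional points of the annulus have exponentially small expected volume.

*Step 2: distances at most $\gamma$.* Let $a_0$ now be any point with $r_0\le\|a_0\|\le2R_1$, and fix a finite $\gamma$-net of unit directions. Call $a_0$ *regular* if, for each direction $d$ in the net and each $s\le\gamma$, the exceptional points of $[a_0,a_0+sd]$ have length at most $\gamma s$. Apply the one-dimensional Hardy–Littlewood maximal inequality on the lines parallel to each $d$. It shows that the volume of the irregular points is at most $C_\gamma$ times that of the exceptional points.

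Suppose that $a_0$ is regular and (6) holds. At nonexceptional points within distance $\gamma$ of $a_0$, (12) and (13) give
$$\langle v,Df\,d\rangle\le\kappa_0\langle v,d\rangle_++C\gamma,\qquad|\langle\nabla N,v\rangle|\le C\gamma$$
for all unit $v\perp a_0$. Let $0<s=\|a-a_0\|\le\gamma$, and integrate along the net direction closest to $(a-a_0)/s$. The exceptional points and the change of direction contribute at most $C\gamma s$. This proves (11).

If also $\|a\|=\|a_0\|$, then $(a-a_0)/s$ is within $C\gamma$ of a unit vector orthogonal to $a_0$. The same integration then gives (10) and

$$\langle a-a_0,f(a)-f(a_0)\rangle\le(\kappa_0+C\gamma)s^2,\tag{14}$$

which implies (9) by (4). The probability that (9)–(11) hold at $a_0$ for all $s\le\gamma$ depends only on $\|a_0\|$. Integration in polar coordinates gives the required bound for these distances.

*Step 3: distances $s>\gamma$.* Fix $r$. By concentration and a net argument, w.h.p. $N$ varies by at most $\gamma^2$ on the sphere $\|a\|=r$, and $|\langle v,f(a)\rangle|\le\gamma^2$ there for all unit $v\perp a$. The first fact gives (10). Since $\langle a-a_0,a\rangle=s^2/2$, the second fact and (6) give
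$$\langle a-a_0,f(a)\rangle\le\frac{s^2}{2r^2}\langle a,f(a)\rangle+\gamma^2s\le(\kappa_0+C\gamma)\frac{s^2}2 .$$
The same bound holds for $\langle a_0-a,f(a_0)\rangle$. Adding the two yields (14), and hence (9). □

We must apply Lemma 2.5 at a solution, which depends on $W$. For $x=S(w)\ne0$, the matrix
$$W_w=\frac{wx^T}{\|x\|^2}+W\Big(I-\frac{xx^T}{\|x\|^2}\Big)$$
has the law of $W$ conditioned on $Wx=w$. Below, $\xi$ is independent of $W$.

**Lemma 2.6** *Suppose either that (3) holds, or that $F_0(x)=x-b$ for a unit vector $b\in K$. Fix $R\ge1$, and let $\mathcal B$ be an open set of pairs $(w,W)$. If*
$$p=\int_{r_0}^{2R}P\Big\{\|S(r\xi)\|\le r\le(1+\tfrac1n)\|S(r\xi)\|,\ \ (r\xi,W_{r\xi})\in\mathcal B\Big\}\,dr$$
*is exponentially small in $n$, then so is the probability that NCP has a solution $x$ with $\|x\|\le R$ and $(Wx,W)\in\mathcal B$. The constants may depend on $R$ and on those in the bound for $p$.*

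**Proof.** If $\|W\|\le3\sigma$, every solution satisfies $\|x-S(0)\|\le3\sigma\|x\|$, and so $\|x\|\ge r_0$. It suffices to count the roots of $w=WS(w)$ with $(w,W)\in\mathcal B$ in
$$\Omega=\{w:\ r_0\le\|S(w)\|\le R,\ \|w\|\le3\sigma\|S(w)\|\}.$$
Write $x=S(w)$, and let $\varphi_r$ be the density of $r\xi$. The expected number of these roots is

$$\int_\Omega\varphi_{\|x\|}(w)\,E\big[\,|\det(I-W_wJ(w))|\,1_{\mathcal B}(w,W_w)\big]\,dw.\tag{15}$$

To justify this Kac–Rice formula for Lipschitz $S$, split $\Omega$ according to the first index $j$ with $x_j\neq0$. Condition on the matrix $W'$ obtained by setting column $j$ of $W$ to zero. The equation says that this column equals $V(w)=(w-W'x)/x_j$. The mapping $V$ is locally Lipschitz where $x_j\ne0$, with Jacobian $(I-(W'+V(w)e_j^T)J)/x_j$. The area formula, followed by averaging over $W'$, gives (15).

We next bound the determinant. Let $s_k$ be the $k$th elementary symmetric function of the eigenvalues of $J^TJ$. A singular value decomposition and expansion in principal minors give
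$$E\det(I-WJ)^2=\sum_{k=0}^nk!\,(\sigma^2/n)^ks_k .$$
Define $\lambda_k\in[0,\sigma]$ by $2\lambda_k+\lambda_k^2=k\sigma^2/n$. Since $J^TJ\preceq(J+J^T)/2$,
$$(k\sigma^2/n)^ks_k\le\det\big(I+(k\sigma^2/n)J^TJ\big)\le\det(I+\lambda_kJ)^2 .$$
Given the restriction of $W$ to $x^\perp$, the determinant is affine in $Wx/\|x\|$. Conditioning on $Wx=w$ therefore multiplies its second moment by at most $1+n\|w\|^2/(\sigma^2\|x\|^2)\le1+9n$. By Stirling's formula and the Cauchy–Schwarz inequality, (15) is at most $Cn\sum_kI_k$, where
$$I_k=\int_\Omega e^{-k/2}\det(I+\lambda_kJ)\,\varphi_{\|x\|}(w)\,P\{(w,W_w)\in\mathcal B\}^{1/2}\,dw .$$
We shall also use the pointwise bound

$$\varphi_{\|x\|}\le Cn\int_{\|x\|}^{(1+1/n)\|x\|}\varphi_r\,dr.\tag{16}$$

Together with $\det(I+\lambda_kJ)\le e^{\lambda_kn}$, it gives a first estimate, $I_k\le Cne^{\lambda_kn}\sqrt p$.

For a second estimate, put $\lambda=\lambda_k$ and make the injective substitution $y=w+\lambda S(w)$. Its Jacobian determinant is $\det(I+\lambda J)$, and
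$$e^{-k/2}\varphi_{\|x\|}(w)=\varphi_{\|x\|}(y)\,\omega,\qquad\omega=\exp\Big(\frac{n\lambda}{\sigma^2}\Big(\frac{\langle y,x\rangle}{\|x\|^2}-1-\lambda\Big)\Big).$$
Apply (16). Since $\|y\|\le C$, replacing $\|x\|$ by $r$ in the following bounds for $\omega$ costs only a constant factor.

*Case 1: (3) holds.* Since $x\in K$, we have $\omega\le C\exp\big(n\lambda\sigma^{-2}(\|P_Ky\|/r-1-\lambda)\big)$. By Gaussian concentration, the integral of this bound against $\varphi_r$ is at most
$$C\exp\big(n\sigma^{-2}(\lambda\kappa+\lambda^2/2-\lambda-\lambda^2)\big)\le Ce^{-c\lambda n}.$$

*Case 2: $F_0(x)=x-b$.* Here $x=P_K(w+b)$, so $P_K(y+b)=(1+\lambda)x$. Thus $\langle y+b,x\rangle=(1+\lambda)\|x\|^2$. Since $b\in K$, we also have $(1+\lambda)\langle b,x\rangle\ge\langle b,y+b\rangle$. With $A=n/(\sigma^2r^2)$ and $\tau=\lambda/(1+\lambda)$, it follows that $\omega\le C\exp(-A\tau(1+\langle b,y\rangle))$. The integral of this bound against $\varphi_r$ is $C\exp(-A\tau+A\tau^2/2)\le Ce^{-c\lambda n}$.

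In either case, $I_k\le Cn\min\{e^{\lambda_kn}\sqrt p,\ e^{-c\lambda_kn}\}$. This is exponentially small, uniformly in $k$. □

These lemmas yield the main theorem.

**Theorem 2.1** *Let $F$ be given by (2), with $F_0(0)\notin K^*$, and suppose that (3) holds. Let $\Lambda\ge R_1$ and $B=\{x:\|x\|\le\Lambda\varrho\}$. With probability at least $1-C(\log\Lambda)e^{-cn}$, the following statements hold.*

*(a) NCP has a solution in $B$, and every solution in $B$ has norm less than $R_1\varrho$.*

*(b) For every solution $x^*\in B$ and every $x\in B$,*

$$c\sqrt{M_\alpha(x)}\le\|x-x^*\|\le C\sqrt{M_\alpha(x)}+C\big|\,\|x\|-\|x^*\|\,\big|.\tag{17}$$

*(c) Under Condition A, the solution $x^*$ in $B$ is unique, and for every $x\in B$,*

$$c\|x-x^*\|^2\le M_\alpha(x)\le C\|x-x^*\|^2.\tag{18}$$

*If $F_0$ is affine, the statements hold with $B=R^n$ and with $\Lambda=R_1\|F_0(0)\|/\varrho$ in the probability bound.*

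**Proof.** *Step 1: existence and large points.* Assume $\|W\|\le3\sigma$. Applying Lemma 2.4 to $O(\log\Lambda)$ shells, we obtain

$$\|w-WS(w)\|\ge c\|S(w)\|\quad\text{if }R_1\le\|S(w)\|\le C\Lambda.\tag{19}$$

Thus solutions in $B$ have norm less than $R_1$. The same lemma shows that $x-S(\tau Wx)\ne0$ for $\|x\|=R_1$ and $\tau\in[0,1]$. At $\tau=0$ this mapping has degree one on the ball of radius $R_1$, so a solution exists. This proves (a).

If $F_0$ is affine and $q=F_0(0)$, then $S(w)=S_\infty(w-q)$, where $S_\infty$ is the positively homogeneous solution mapping of the linear part. Lemma 2.4 applies to $S_\infty$, since its proof needs only $\|S(0)\|\le1$. By homogeneity, $\|w-WS(w)\|\ge c\|S(w)\|-\|q\|$ for all $w$. Hence (19) holds with no upper limit on $\|S(w)\|$.

*Step 2: the conditioned problem.* We claim that, w.h.p., every solution $x^*$ with $\|x^*\|\le R_1$ satisfies

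$$\|w-WS(w)\|\ge c\Delta-Cs\quad\text{if }\|S(w)\|\le R_1,\tag{20}$$

where $\Delta=\|S(w)-x^*\|$ and $s=\big|\|S(w)\|-\|x^*\|\big|$. Under Condition A, we claim this without the term $Cs$.

Let $\mathcal B$ be the set of pairs $(w^*,W)$ for which (20) fails with $x^*=S(w^*)$. By Lemma 2.6, it suffices to show that $p$ is exponentially small. Thus let $x^*=S(r\xi)$ and $\nu=r/\|x^*\|\in[1,1+1/n]$. Decompose
$$x=S(w)=x_1\frac{x^*}{\|x^*\|}+x_\perp,\qquad x_\perp\perp x^* .$$
Then $W_{r\xi}x=\nu x_1\xi+Wx_\perp$. Put
$$a=(\nu x_1,\|x_\perp\|,0),\qquad a_0=re_1,\qquad d=\|w-\Xi a\|.$$
By Lemma 2.2, applied conditionally on $\xi$, it is enough to prove (20) with its left-hand side replaced by $d-\langle\zeta,x_\perp\rangle$.

We may assume $\mathcal E_r$, (6) and $|\langle\zeta,x^*\rangle|\le\gamma^2\|x^*\|$. We may also assume the conclusion of Lemma 2.3, with $\gamma^2$ in place of $\gamma$, on shells covering $[\gamma^2,R_1]$. Note that $\kappa_0\le\kappa$, $s\le\Delta$ and, for large $n$,
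$$\|a-a_0\|\le(1+\gamma)\Delta,\qquad\big|\|a\|-r\big|\le s+C\gamma\Delta .$$

We first show that

$$\langle\zeta,x_\perp\rangle\le\theta d+C\gamma(\Delta+d).\tag{21}$$

Let $a'=a+(d/2)e_3$. If $\|a'-a_0\|\le\gamma$, then (5), together with (11) for $v=e_3$, gives
$$\langle\zeta,x-x^*\rangle\le d/2+\kappa d/2+C\gamma(\Delta+d).$$
The left-hand side differs from $\langle\zeta,x_\perp\rangle$ by at most $\gamma^2\Delta$, so (21) follows.

If $\|a'-a_0\|>\gamma$, then $\Delta+d\ge\gamma/2$. The vector $(x_1,\|x_\perp\|,0)$ has norm $\|x\|$ and lies within $R_1/n$ of $a$. Lemma 2.3 therefore gives $\langle\zeta,x\rangle\le\theta d+C\gamma^2$, a bound that is trivial when $\|x\|<\gamma^2$. Again (21) follows.

Next, let $\hat a$ be a point of norm $r$ nearest to $a$. Compare $x$ successively with $S(\Xi a)$, $S(\Xi\hat a)$ and $x^*$. By (9),
$$\Delta\le d+2\sigma(s+C\gamma\Delta)+\sqrt{\kappa+C\gamma}\,\big((1+C\gamma)\Delta+s\big).$$
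Since $\sqrt\kappa<\theta$, for small $\gamma$ we obtain

$$(1-\theta)\Delta\le d+Cs.\tag{22}$$

Inequalities (21) and (22) give $d-\langle\zeta,x_\perp\rangle\ge c\Delta-Cs$, as required.

Under Condition A, compare the norms of the same four points. By (8) and (10),
$$s\le d+(\kappa+\gamma)s+C\gamma\Delta .$$
Together with (22), this yields $\Delta\le Cd$ for small $\gamma$. Then (21) gives $d-\langle\zeta,x_\perp\rangle\ge c\Delta$. The claim is proved.

*Step 3: return to $M_\alpha$.* Given $x\in B$, put $w=Wx$ and $x'=S(w)$. By Lemma 2.1, both $\|x-x'\|$ and $\|w-WS(w)\|$ are at most $C\sqrt{M_\alpha(x)}$. If $\|x'\|\le R_1$, apply (20). Otherwise apply (19) and $\|x'-x^*\|\le2\|x'\|$. This gives the upper bounds on $\|x-x^*\|$ in (17) and (18), and (18) implies uniqueness. The reverse bounds follow from Lemma 2.1 and $\|x-S(Wx)\|\le(1+3\sigma)\|x-x^*\|$. □

For every $F_0$, (17) shows that a solution in $B$ is determined by its norm. The order property in Condition A holds, for every $\sigma$, in each of the following cases.

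1. *$K$ is arbitrary and $F_0(x)=x+q$.* Here $\|S(w)\|=\max\{\langle x,w-q\rangle:x\in K,\ \|x\|\le1\}$.

2. *$K=R^n_+$ and each $F_{0,i}$ is nonincreasing in $x_j$ for $j\ne i$.* This includes all separable mappings. Let $w\le w'$, $x=S(w)$, $x'=S(w')$ and $y=\min\{x,x'\}$. If $x_i>x_i'$, then $F_{0,i}(x)=w_i\le w_i'\le F_{0,i}(x')\le F_{0,i}(y)$. Hence $\langle F_0(x)-F_0(y),x-y\rangle\le0$, and so $x=y\le x'$.

3. *$K$ is the semidefinite cone and $F_0(X)=h(X)+Q$.* Here $h$ acts on eigenvalues, is Lipschitz, and $h(t)-t$ is nondecreasing. Then $S(w)=(h^{-1})_+(w-Q)$, and Weyl's monotonicity theorem applies.

We now show that the threshold cannot be raised for any cone. Call $b$ *central* if it is a unit vector in $K$ with $\langle b,EP_Kg\rangle\ge0$. Every nonzero cone has a central vector: normalize $EP_Kg$, or take any unit vector of $K$ if this mean vanishes.

**Theorem 2.2** *In place of (3), suppose that $\sigma^2\delta(K)\ge\kappa^2n$ for a fixed $\kappa>1$. Let $F_0(x)=x-b$ with $b$ central. For every fixed $R\ge1$, the probability that NCP has a solution of norm at most $R$ is exponentially small in $n$.*

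**Proof.** The function $\|P_K\cdot\|^2$ is convex with gradient $2P_K$. Hence

$$E\|P_K(\xi+\tau b)\|^2\ge E\|P_K\xi\|^2+2\tau\langle b,EP_K\xi\rangle\ge\kappa^2\qquad(\tau\ge0).\tag{23}$$

Since $S(r\xi)=rP_K(\xi+b/r)$, concentration gives $P\{\|S(r\xi)\|\le r\}\le Ce^{-cn}$ for all $r>0$. Apply the second case of Lemma 2.6, with $\mathcal B$ the set of all pairs. □

In this example $\varrho=1$ and $M_\alpha(0)\le C$. Thus the conclusions of Theorem 2.1 fail whatever dimension-free constants are used, since (18) at $x=0$ would give a solution of bounded norm.

## 3 Derivative-free method

We consider methods that know $K$ and $F_0$ but access $W$ only through products $Wx$, that is, through values of $F$. We count these products. Evaluating $S$ is a strongly monotone problem that does not involve $W$, and for $F_0(x)=x+q$ it is a single projection.

Suppose that a method chooses $k\le n$ query points adaptively. Orthonormalize them in order to obtain $u_1,\dots,u_k$, supplying a new direction whenever a query depends linearly on earlier ones. Each $u_j$ is determined by $Wu_1,\dots,Wu_{j-1}$. Hence $\Xi=(Wu_1,\dots,Wu_k)$ has independent $N(0,\sigma^2/n)$ entries; compare [15]. On the span $U$ of the $u_j$ we have $Wx=\Xi a$, where $x\mapsto a$ is an isometry. Thus (6), (7) and, under Condition A, (8) apply on $U$.

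**Lemma 3.1** *Suppose that (3) holds, $\varepsilon\le\gamma$, $k\ge3$ and $k\log(1/\varepsilon)\le c_\gamma n$. W.h.p., for all $x,x'\in U$ with $\|x\|=\|x'\|=r\in[r_0,R_1]$, the points $y=S(Wx)$ and $y'=S(Wx')$ satisfy*

$$\|y-y'\|\le(\kappa\|y\|/r+C\gamma)^{1/2}\|x-x'\|+C\varepsilon,\tag{24}$$

$$\big|\|y\|-\|y'\|\big|\le C\gamma\|x-x'\|+C\varepsilon.\tag{25}$$

**Proof.** By Lemma 2.5 and Markov's inequality, $\mathcal E_r$ fails with exponentially small probability for all $r$ outside a set of exponentially small length. For sufficiently small $c_\gamma$, the remaining radii are $\varepsilon$-dense. The pairs in $R^k$ with a common norm in $[r_0,R_1]$ therefore have a $C\varepsilon$-net of size at most $(C/\varepsilon)^{2k+1}$ that uses only these radii. Each pair lies in a three-dimensional subspace, so (9) and (10) apply to it by rotation invariance. A union bound and (6) give the result. □

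The method combines a normalized iteration with bisection on the norm. We state it for $\varrho=1$, with $m=\lceil C\log(1/\varepsilon)\rceil$.

**Test of a radius $r$.** Start from $x=rS(0)$ and repeat the following step $m$ times. Compute $y=S(Wx)$. If $\|y\|<\theta r$, stop and declare $r$ *large*; otherwise replace $x$ by $ry/\|y\|$. If all $m$ steps are completed, let $x_r$ be the last query point. Declare $r$ *small* if $\|S(Wx_r)\|\ge r$, and *large* otherwise.

**Bisection.** Test $r_0$ and $R_1$. Bisect this interval, keeping a small left endpoint $r$ and a large right endpoint $r'$, until $r'-r\le\varepsilon$. Return $x_r$.

**Theorem 3.1** *Let $F$ be given by (2), with $F_0(0)\notin K^*$, and suppose that (3) holds. Let $0<\varepsilon\le1/2$. Each of the following holds with probability at least $1-Ce^{-cn}$.*

*(a) If $\varepsilon\ge\exp(-cn^{1/3})$, the above method, run with tolerance $c\varepsilon$, returns a point with $M_\alpha(x)\le\varepsilon^2M_\alpha(0)$ after at most $C\log^2(1/\varepsilon)$ products.*

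*(b) If Condition A holds and $\varepsilon\ge\exp(-cn^{1/2})$, the iteration $x^0=0$, $x^{j+1}=S(Wx^j)$ reaches such a point after at most $C\log(1/\varepsilon)$ products.*

**Proof.** By Lemma 2.1, $M_\alpha(0)\ge c$. It therefore suffices to obtain $\|x-S(Wx)\|\le C\varepsilon$ for sufficiently small tolerances $\varepsilon$. The lower bounds on $\varepsilon$ allow us to use Lemma 3.1.

(a) Consider two points of $U$ with the same norm $r\in[r_0,R_1]$ whose images satisfy $\sqrt\kappa\,r\le\|y\|\le\|y'\|$. By (24),

$$\Big\|\frac{ry}{\|y\|}-\frac{ry'}{\|y'\|}\Big\|\le\frac r{\|y\|}\|y-y'\|\le(\sqrt\kappa+C\gamma)^{1/2}\|x-x'\|+C\varepsilon.\tag{26}$$

The factor on the right is less than one for small $\gamma$. Hence every completed test satisfies

$$\big\|x_r-ry_r/\|y_r\|\big\|\le C\varepsilon,\qquad y_r=S(Wx_r).\tag{27}$$

The radius $r_0$ is declared small, because $\|S(Wx)\|\ge1-2\sigma r_0>r_0$ at that radius. The radius $R_1$ is declared large by (7). So the bisection is well defined.

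Let $r,r'$ be its final endpoints. Since $\|y_r\|\ge r$, (25) and (6) show that $\|S(Wx)\|\ge r-C\gamma>\theta r'$ for all $x\in U$ of norm $r$ or $r'$. Thus the test of $r'$ was completed, and $\|y_{r'}\|<r'$. The points $x_r$ and $(r/r')x_{r'}$ both satisfy (27) at radius $r$, with a larger constant. By (26), they are within $C\varepsilon$ of each other. Therefore
$$r\le\|y_r\|\le\|y_{r'}\|+C\varepsilon\le r+C\varepsilon,$$
and (27) gives $\|x_r-y_r\|\le C\varepsilon$.

(b) Put $\ell_j=\|x^j\|$, $s_j=|\ell_{j+1}-\ell_j|$ and $d_j=\|x^{j+1}-x^j\|$. By (7), $\ell_j\le R_1$. By concentration and a net argument, w.h.p. $\|S(Wx)\|$ varies by at most $\gamma$ on each sphere in $U$ centered at $0$ with radius at most $R_1$. Then (8) gives $s_{j+1}\le\theta s_j+\gamma$, so $s_j\le C\gamma$ after a number of steps independent of $n$. From then on $\ell_j\ge r_0$, because $1\le\ell_{j+1}+2\sigma\ell_j$.

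Rescale $x^{j+1}$ to norm $\ell_j$, and apply (8), (24) and (25). This gives
$$s_{j+1}\le\theta s_j+C\gamma d_j+C\varepsilon,\qquad d_{j+1}\le\theta d_j+Cs_j+C\varepsilon .$$
The matrix of this recursion has spectral radius at most $\theta+C\sqrt\gamma<1$. Hence $d_j\le C\varepsilon$ after $C\log(1/\varepsilon)$ steps. □

Under Condition A, (18) shows that the computed point is within $C\varepsilon\varrho$ of $x^*$. For $F_0(x)=x+q$, the iteration in (b) is the projection method $x^{j+1}=P_K(x^j-F(x^j))$.

Above the threshold, no derivative-free method has a comparable guarantee.

**Theorem 3.2** *Under the assumptions of Theorem 2.2, consider any deterministic or randomized method that uses at most $cn$ products with $W$. With probability at least $1-Ce^{-cn}$, its output satisfies $M_\alpha(x)\ge cM_\alpha(0)$.*

**Proof.** Condition on the internal randomness of the method, and count its output as one more query. Now $\theta=(1+\kappa)/2$ lies in $(1,\kappa)$. By (23), concentration and a net argument, w.h.p. we have $\|\Xi\|\le2\sigma$ and
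$$\|P_K(\Xi a+\tau b)\|\ge\theta$$
for all unit $a\in R^k$ and all $\tau\in[0,\theta+2\sigma]$. For larger $\tau$, the same bound follows from $P_Kb=b$.

Hence $\|S(Wx)\|\ge\theta\|x\|$ on $U$, and
$$\|x-S(Wx)\|\ge\max\{(\theta-1)\|x\|,\ 1-(1+2\sigma)\|x\|\}\ge c\qquad(x\in U).$$
Lemma 2.1 completes the proof. □

## 4 Conclusion

Under Gaussian perturbations of a strongly monotone mapping, the implicit Lagrangian retains an error bound and admits fast derivative-free minimization well after positive definiteness is lost. The limit is $\sigma^2\delta(K)=n$. It is sharp for each cone over the class of strongly monotone mappings, although a particular $F_0$ may tolerate more.

We have not shown that all stationary points of $M_\alpha$ are solutions in this range, and the methods of Section 3 do not need that property. Our uniqueness result requires Condition A, and for nonlinear $F_0$ it is confined to a large ball. It would be interesting to know how far Condition A can be weakened, and for which cones the same threshold holds with non-Gaussian entries.
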